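# COUNTING THE SOLUTIONS OF TIKHONOV-REGULARIZED PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N(\varepsilon)$ be the number of solutions of the Tikhonov regularization of a solvable pseudomonotone variational inequality on a closed convex set $K\subset\mathbb R^n$. Suppose that the operator is locally Lipschitz and that its value at the least-norm solution is not orthogonal to the affine hull of $K$. We prove that $\int_0^\infty (N(\varepsilon)-1)\,d\varepsilon/\varepsilon$ is finite, with a dimension-free bound whose constant is optimal. For such problems we also obtain a sharp sufficient condition for uniqueness, and we determine exactly which sets occur as the set of parameters where uniqueness fails. Examples show that neither hypothesis can be dropped from the finiteness result.

*Mathematics Subject Classification.* 49J40, 47J20, 90C33.

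*Key words and phrases.* Variational inequality, pseudomonotone operator, Tikhonov regularization, number of solutions, logarithmic measure.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to\mathbb R^n$ be continuous.

**Definition 1.1.** *A point $x\in K$ solves the variational inequality $\mathrm{VI}(K,F)$ if $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. These points form the set $\mathrm{SOL}(K,F)$. The operator $F$ is pseudomonotone if, for $x,y\in K$,*
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

Tikhonov regularization replaces $F$ by $F_\varepsilon=F+\varepsilon I$, where $\varepsilon>0$. We write
$$S(\varepsilon)=\mathrm{SOL}(K,F_\varepsilon),\qquad N(\varepsilon)=\#S(\varepsilon),\qquad E=\{\varepsilon>0:N(\varepsilon)>1\},$$
and call $E$ the *exceptional set* of the problem. It is empty when $F$ is monotone. Answering a question of Facchinei and Pang [5], Nguyen Thanh Hao showed that the method still converges under pseudomonotonicity.

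**Theorem 1.1** (see [6, Theorem 2.1 and its proof]). *Let $F$ be pseudomonotone and $\mathrm{SOL}(K,F)\ne\emptyset$. Then $\mathrm{SOL}(K,F)$ has a unique element $\bar x$ of least norm. Each $S(\varepsilon)$ is nonempty, its elements have norm at most $\|\bar x\|$, and $\sup_{x\in S(\varepsilon)}\|x-\bar x\|\to0$ as $\varepsilon\to0^+$.*

Examples in [6] show that $N(\varepsilon)$ can exceed one and can even be infinite. That paper ends by asking whether, for all small $\varepsilon$, the operator $F_\varepsilon$ is pseudomonotone and $N(\varepsilon)=1$. Tam, Yao and Yen [12] answered the first part negatively. Khanh [10, 11] obtained uniqueness for special classes, among them certain pseudoaffine problems and feasible pseudomonotone linear complementarity problems. Existence and convergence results have been extended to equilibrium problems [8] and to set-valued operators [7]. The recent paper [4] studies the existence of possibly set-valued resolvents beyond monotonicity. We know of no earlier general estimate for $N(\varepsilon)$.

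We ask: *how many surplus solutions can occur in total, as $\varepsilon$ runs through all scales?* Multiplying $F$ by a constant rescales $\varepsilon$, so the natural measure on the parameters is the *logarithmic measure* $\mu=d\varepsilon/\varepsilon$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(K-K)$. In the situation of Theorem 1.1, put
$$r=\operatorname{dist}(0,K),\qquad R=\|\bar x\|,\qquad C=\{x\in K:\|x\|\le R\}.$$

**Definition 1.2.** *A solvable problem $\mathrm{VI}(K,F)$ with $F$ continuous and pseudomonotone is admissible if*

(A1) *$F$ is Lipschitz on $C$;*

(A2) *$\Pi F(\bar x)\neq0$.*

If $K$ has interior points, (A2) just says that $F(\bar x)\ne0$. In particular it excludes $K=\mathbb R^n$. No smoothness, polyhedrality or algebraic structure is required of $K$.

For an admissible problem, let $L$ be the least Lipschitz constant of $F$ on $C$, and put
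$$m=\min_{x\in C}\|\Pi F(x)\|,\qquad \lambda=L/m .$$
Here $m>0$: a zero of $\Pi F$ in $C$ would be a solution of norm at most $R$, hence equal to $\bar x$.

In Section 2 we prove that $\int(N-1)\,d\mu\le\lambda^2(R^2-r^2)$ for every admissible problem. For these problems, the uniqueness question of [6] therefore has a positive answer outside a set of finite logarithmic measure. Section 3 characterizes their exceptional sets and shows that all of them already occur for affine operators in the plane. Section 4 shows that the constants are optimal and that (A1) and (A2) are needed.

## 2. Counting theorem

Our main result is the following.

**Theorem 2.1.** *Let $\mathrm{VI}(K,F)$ be admissible.*

(a) *The function $N$ is measurable and*
$$\int_0^\infty\big(N(\varepsilon)-1\big)\frac{d\varepsilon}{\varepsilon}\ \le\ \frac{L^2}{m^2}\,\big(R^2-r^2\big).\tag{2.1}$$

(b) *For almost every $\varepsilon$, the number $N(\varepsilon)$ is finite and odd. Consequently $\mu(E)\le\frac12\lambda^2(R^2-r^2)$.*

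(c) *If $2LR\le m$, then $N(\varepsilon)=1$ for every $\varepsilon>0$.*

(d) *Let $L_0$ be the limit, as $\delta\to0^+$, of the least Lipschitz constant of $F$ on $\{x\in K:\|x-\bar x\|\le\delta\}$. If $L_0$ is finite and $2L_0\|\bar x\|<\|\Pi F(\bar x)\|$, then $N(\varepsilon)=1$ for all sufficiently small $\varepsilon$.*

The proof uses three lemmas, in each of which the problem is assumed admissible. The first makes the implication in Definition 1.1 quantitative. Behind it is the classical fact that the Jacobian of a differentiable pseudomonotone map is positive semidefinite on $F(x)^\perp$; see [9].

**Lemma 2.1.** *If $x,y\in C$ and $\langle F(x),y-x\rangle>0$, then*
$$\langle F(y),y-x\rangle\ \ge\ e^{-2\lambda\|y-x\|}\,\langle F(x),y-x\rangle .$$

*Proof.* The set $C$ is not a singleton, so $r<R$ and $C$ has the same affine hull as $K$. Replacing $F$ by $\Pi F$ changes none of the inner products involved, and $\Pi F$ is pseudomonotone and $L$-Lipschitz on $C$. So we may assume $F=\Pi F$. By continuity, we may also assume that $x$ and $y$ lie in the relative interior of $C$.

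Put $h=\|y-x\|$, $v=(y-x)/h$ and $\varphi(s)=\langle F(x+sv),v\rangle$ for $0\le s\le h$. By pseudomonotonicity, $\varphi\ge0$. Fix $s<h$ and set
$$p=x+sv,\qquad \nu=\frac{F(p)}{\|F(p)\|},\qquad a=\langle \nu,v\rangle,\qquad v'=v-a\nu .$$
Then $0\le a\le\varphi(s)/m$, $\|v'\|\le1$ and $\langle F(p),v'\rangle=0$. For small $t>0$ the point $p+tv'$ lies in $C$, and pseudomonotonicity gives $\langle F(p+tv'),v'\rangle\ge0$. Hence
$$\begin{aligned}\varphi(s+t)-\varphi(s)&=\langle F(p+tv),v'\rangle+a\langle F(p+tv)-F(p),\nu\rangle\\&\ge\langle F(p+tv)-F(p+tv'),v'\rangle-Lat\\&\ge-2Lat\ \ge\ -2\lambda\varphi(s)\,t .\end{aligned}$$
Thus the Lipschitz function $\varphi$ satisfies $\varphi'\ge-2\lambda\varphi$ almost everywhere, and $\varphi(h)\ge e^{-2\lambda h}\varphi(0)$. □

Define the weight $w(x)=\exp(\lambda^2\|x\|^2/2)$.

**Lemma 2.2.** *Let $x\in S(\varepsilon)$ and $y\in S(\delta)$ be distinct, with $\|x\|\le\|y\|$. Then*
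$$\frac{\delta}{w(y)}<\frac{\varepsilon}{w(x)}\tag{2.2}$$
*and*
$$\log\frac\delta\varepsilon<\Big(2\lambda-\frac1R\Big)\|y-x\|.\tag{2.3}$$

*Proof.* By Theorem 1.1, $x,y\in C$. Put $h=\|y-x\|$, $a=\langle x,y-x\rangle$ and $b=\langle y,y-x\rangle$. Then $b-a=h^2$ and $b+a=\|y\|^2-\|x\|^2\ge0$, so $b>0$. The two variational inequalities give
$$\langle F(y),x-y\rangle\ge\delta b>0,\qquad \langle F(x),x-y\rangle\le\varepsilon a .$$
Lemma 2.1, with $x$ and $y$ interchanged, yields $\varepsilon a\ge e^{-2\lambda h}\delta b$. Therefore $0<a<b$ and
$$\log(\delta/\varepsilon)\le2\lambda h-\log(b/a).\tag{2.4}$$
Since $\log(b/a)>2(b-a)/(b+a)$, we obtain
$$\log\frac\delta\varepsilon<2\lambda h-\frac{2h^2}{a+b}\le\frac{\lambda^2}{2}(a+b),$$
which is (2.2). Also $b\le Rh$, so $\log(b/a)>(b-a)/b\ge h/R$. Inserting this in (2.4) gives (2.3). □

It follows that weighting the regularizing term restores uniqueness for every parameter.

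**Lemma 2.3.** *For each $t>0$, the variational inequality on $K$ with operator $x\mapsto F(x)+t\,w(x)\,x$ has exactly one solution $z(t)$. The map $z$ is continuous with values in $C$, and $\|z(t)\|$ is nonincreasing.*

*Proof.* By [5, Proposition 2.2.3], a problem $\mathrm{VI}(K,G)$ with $G$ continuous is solvable if $\{x\in K:\langle G(x),x-\bar x\rangle<0\}$ is bounded. Since $\langle F(x),x-\bar x\rangle\ge0$ on $K$, for our operator this set lies in the ball $\{x:\langle x,x-\bar x\rangle<0\}$. So a solution exists.

A solution $z$ for the parameter $t$ belongs to $S(t\,w(z))\subset C$. If $z\ne z'$ are solutions for $t$ and $t'$ with $\|z\|\le\|z'\|$, then (2.2) gives $t'<t$. This proves uniqueness and the monotonicity of the norm. Finally, if $t_k\to t>0$, every cluster point of the bounded sequence $z(t_k)$ solves the problem with parameter $t$, and so equals $z(t)$. □

*Proof of Theorem 2.1.* (a) For $\tau\in\mathbb R$ put
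$$\sigma(\tau)=\tfrac12\lambda^2\|z(e^\tau)\|^2,\qquad \ell(\tau)=\tau+\sigma(\tau).$$
The function $\sigma$ is continuous and nonincreasing, with values in $[\lambda^2r^2/2,\lambda^2R^2/2]$. For each $c\in\mathbb R$, the map $\tau\mapsto z(e^\tau)$ sends $\ell^{-1}(c)$ into $S(e^c)$. By Lemma 2.3 it is a bijection between these sets, with inverse $x\mapsto c-\log w(x)$. Thus
$$N(e^c)=\#\,\ell^{-1}(c).\tag{2.5}$$

Let $n_T(c)$ be the number of points of $\ell^{-1}(c)$ in $[-T,T]$, and let $\Delta_T=\sigma(-T)-\sigma(T)$. Banach's indicatrix theorem [1] states that, for continuous $\ell$, the function $n_T$ is measurable and its integral equals the total variation of $\ell$ on $[-T,T]$. This variation is at most $2T+\Delta_T$. On the other hand, $n_T\ge1$ on an interval of length at least $\ell(T)-\ell(-T)=2T-\Delta_T$. Hence
$$\int_{\mathbb R}\max\{n_T(c)-1,0\}\,dc\le2\Delta_T\le\lambda^2(R^2-r^2).$$
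Monotone convergence as $T\to\infty$ gives (2.1).

(b) By (a), $\ell^{-1}(c)$ is finite for almost every $c$. A real function on $\mathbb R$ has only countably many local extreme values. If $c$ is not one of them and $\ell^{-1}(c)$ is finite, then $\ell-c$ changes sign at each of its zeros. Their number is odd because $\ell(\tau)\to\pm\infty$ as $\tau\to\pm\infty$. In particular $N-1\ge2$ almost everywhere on $E$, which gives the bound for $\mu(E)$.

(c) If $S(\varepsilon)$ contains two points, (2.3) with $\delta=\varepsilon$ gives $2\lambda R>1$.

(d) Let $K'=\{x\in K:\|x-\bar x\|\le\delta\}$. This set has the same affine hull as $K$. The point $\bar x$ solves $\mathrm{VI}(K',F)$, so the least-norm solution of that problem has norm at most $\|\bar x\|$. For small $\delta$, the problem $\mathrm{VI}(K',F)$ is therefore admissible and satisfies the hypothesis of (c). By Theorem 1.1, $S(\varepsilon)\subset K'$ for small $\varepsilon$. Then $S(\varepsilon)$ is contained in the singleton $\mathrm{SOL}(K',F_\varepsilon)$. □

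**Remark 2.1.** After a translation, Theorem 2.1 applies to the proximal subproblem with operator $F(x)+\varepsilon(x-x^0)$. Suppose, for instance, that $F$ is pseudomonotone and $L$-Lipschitz on $K$ with $L>0$, and that $\|\Pi F\|\ge m>0$ on $K$. Then this subproblem is uniquely solvable for *every* $\varepsilon>0$ as soon as $x^0$ is within distance $m/(2L)$ of $\mathrm{SOL}(K,F)$.

## 3. Exceptional parameters

We now describe the exceptional sets of admissible problems completely.

**Theorem 3.1.** *For a set $E\subset(0,\infty)$ the following statements are equivalent:*

(i) *$E$ is the exceptional set of an admissible problem.*

(ii) *$E$ is bounded, $E\setminus\operatorname{int}E$ is at most countable, and $\mu(E)<\infty$.*

(iii) *$E$ is the exceptional set of an admissible problem in which $K\subset\mathbb R^2$ is compact and $F$ is affine.*

We need a convex set along which the regularized solutions follow a prescribed curve. For other constructions of irregular Tikhonov paths, in convex minimization, see [3, Section 5.4]. Below, $\mathbf e$ denotes the last coordinate vector of $\mathbb R^k\times\mathbb R$.

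**Lemma 3.1.** *Let $u:\mathbb R\to\mathbb R^k$ be Lipschitz and constant on $(-\infty,0]$. Suppose that*
$$\|u\|\le2,\qquad \|u'\|\le\min\{\tfrac1{30},\,2\langle u,u'\rangle\}\ \text{ a.e.},\qquad\int_{\mathbb R}\|u'\|\le\tfrac1{30}.$$
*Then there is a nonincreasing Lipschitz function $y:\mathbb R\to[0,1]$, with $y(+\infty)=0$ and $y'<0$ almost everywhere on $\{u'\neq0\}$, which has the following property. Let $K$ be the closed convex hull of the curve $p=(u,y)$, and let $F=g\,\mathbf e$, where $g:K\to\mathbb R$ is continuous. Then*
$$N(\varepsilon)\ge\#\{\tau\in\mathbb R: e^{-\tau}g(p(\tau))=\varepsilon\}\qquad(\varepsilon>0),\tag{3.1}$$
*with equality if $g>0$ on $K$.*

*Proof.* The function $q=\langle u,u'\rangle$ is nonnegative, vanishes on $(-\infty,0)$, and has integral at most $1/15$. Hence the right side of
$$y(\tau)=\int_\tau^\infty\frac{q(s)}{e^s+y(s)}\,ds$$
defines a contraction on the continuous functions $\mathbb R\to[0,1]$ with the uniform metric. Let $y$ be its fixed point, and put $\rho=\|p\|^2/2$. Almost everywhere,
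$$\rho'=q+yy'=-e^\tau y',\qquad q/2\le\rho'\le q,\qquad |y'|\le\rho'.$$
Consequently $\|p'\|\le5\rho'$ and $\|p'\|\le3\|u'\|$. The latter bound gives
$$\|p(s)-p(\tau)\|\le\tfrac1{10}\min\{1,|s-\tau|\}\le\tfrac15|1-e^{\tau-s}|.$$

Fix $\tau$ and let $H(s)=\langle p(\tau)+e^\tau\mathbf e,\ p(s)-p(\tau)\rangle$. For almost every $s$,
$$H'(s)=(1-e^{\tau-s})\rho'(s)+\langle p(\tau)-p(s),p'(s)\rangle .$$
By the preceding estimates, the first term dominates the second in absolute value. So $(s-\tau)H'(s)\ge0$, and $H\ge H(\tau)=0$. This means that $p(\tau)$ is the metric projection of $-e^\tau\mathbf e$ onto $K$.

A point $x\in K$ belongs to $S(\varepsilon)$ exactly when it is the projection of $-(g(x)/\varepsilon)\mathbf e$ onto $K$. Thus each $\tau$ counted in (3.1) gives a solution $p(\tau)$, and this solution determines $\tau$. If $g>0$, every solution $x$ arises in this way, from $\tau=\log(g(x)/\varepsilon)$. □

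*Proof of Theorem 3.1.* Clearly (iii) implies (i).

(i) ⇒ (ii). For $\varepsilon>L$ the operator $F_\varepsilon$ is strongly monotone on $C$, so $E\subset(0,L]$. Theorem 2.1 gives $\mu(E)<\infty$. With $\ell$ as in (2.5), it remains to show that a point $e^c\in E$ is interior to $E$ whenever $c$ is not a local extreme value of $\ell$.

Let $\ell(a)=\ell(b)=c$ with $a<b$. The function $\ell$ is not constant on $[a,b]$. If $\ell(s)>c$ for some $s\in(a,b)$, choose $s'>s$ near $b$ with $\ell(s')<c$. Otherwise $\ell(s')<c$ for some $s'\in(a,b)$, and we choose $s<s'$ near $a$ with $\ell(s)>c$. In both cases each value in $(\ell(s'),\ell(s))$ is attained in each of the intervals $(-\infty,s)$, $(s,s')$ and $(s',\infty)$. So $e^c\in\operatorname{int}E$.

(ii) ⇒ (iii). If $E=\emptyset$, take a nonzero constant operator on a square. Otherwise fix $M>\sup E$ and let
$$A=\{\log(M/\varepsilon):\varepsilon\in E\}\subset(0,\infty).$$
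Write $\operatorname{int}A$ as a countable union of nondegenerate compact intervals with disjoint interiors, and regard the other points of $A$ as degenerate intervals. Then $A=\bigcup_j[a_j,b_j]$, where the $a_j$ are distinct and $\sum(b_j-a_j)<\infty$.

Put $l_j=2(b_j-a_j)$ if $a_j<b_j$, and $l_j=2^{-j}$ otherwise. Define
$$T(c)=c+\sum_{a_j<c}l_j,\qquad J_j=[T(a_j),\,T(a_j)+l_j].$$
The real line is the disjoint union of the intervals $J_j$ and the points $T(c)$ with $c\notin\{a_j\}$. Let $\chi$ equal $2$ on the right half of $J_j$ when $a_j<b_j$, equal $1$ on $J_j$ when $a_j=b_j$, and vanish elsewhere. Set
$$\omega(\tau)=\int_{-\infty}^\tau\chi,\qquad \phi(\tau)=\tau-\omega(\tau).$$
The function $\omega$ is bounded, nondecreasing, $2$-Lipschitz and zero on $(-\infty,0]$.

Since $\int_{J_j}\chi=l_j$, we have $\phi(T(c))=c$ for every $c$. On $J_j$ the function $\phi$ rises from $a_j$ to $b_j$ and returns to $a_j$; it is constant there if $a_j=b_j$. So a value $c\notin A$ is attained only at $T(c)$. A value $c\in[a_j,b_j]$ is attained at $T(c)$ and also in the closed right half of $J_j$, which does not contain $T(c)$. Hence $A$ is exactly the set of values that $\phi$ takes more than once.

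For small $\eta>0$, Lemma 3.1 applies to $u=1+\eta e^{\omega}$, with $k=1$. On the resulting compact set $K\subset\mathbb R^2$ take
$$F(x)=g(x)\,\mathbf e,\qquad g(x)=M(x_1-1)/\eta .$$
As $g\ge M$ on $K$, this affine operator is pseudomonotone, and the problem is solvable by compactness. The function $y$ is not constant, so $\Pi\mathbf e\ne0$ and (A2) holds. Finally $e^{-\tau}g(p(\tau))=Me^{-\phi(\tau)}$, so equality in (3.1) shows that the exceptional set is $E$. □

In particular, $E$ can accumulate at $0$ for an affine operator in the plane. It can even be dense in $(0,1)$.

In the regularization algorithm one solves $\mathrm{VI}(K,F_{\varepsilon_k})$ along a sequence $\varepsilon_k\to0$. The next theorem identifies the sequences for which, after almost any rescaling, the subproblems of an admissible problem are eventually uniquely solvable.

**Theorem 3.2.** *Let $(\delta_k)$ decrease strictly to $0$, and let $\nu$ be the supremum of the number of points $\log\delta_k$ in an interval of length one.*

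(a) *Suppose $\nu<\infty$. Then for each admissible problem and almost every $t>0$, we have $N(t\delta_k)=1$ for all large $k$.*

(b) *Suppose $\nu=\infty$. Then there is an admissible problem, with $F$ affine and $K\subset\mathbb R^2$ compact, such that for almost every $t>0$ we have $N(t\delta_k)>1$ for infinitely many $k$.*

For example, (a) covers $\varepsilon_k=t\,2^{-k}$, while (b) covers $\varepsilon_k=t/k$.

*Proof.* (a) For each $s\in\mathbb R$,
$$\int_s^{s+1}\sum_k\big(N(e^\tau\delta_k)-1\big)\,d\tau\le\nu\int(N-1)\,d\mu<\infty .$$
So for almost every $\tau$ only finitely many terms of the sum are nonzero.

(b) We use a standard random covering argument. For each $j\geq 1$ choose a set $B_j$ of $4^j$ points $\log\delta_k$ lying in an interval of length one inside $(-\infty,-j]$. Then $B_j+[-j,j]$ lies in an interval of length $2j+1$ inside $(-\infty,0]$. Partition this interval into finitely many intervals, each shorter than the smallest gap in $B_j$. Keep each piece independently with probability $2^{-j}$, and let $A_j$ be the union of the pieces kept. Put
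$$Z_j=\{\tau\in[-j,j]:(\tau+B_j)\cap A_j=\emptyset\}.$$
With $|\cdot|$ denoting Lebesgue measure, the expectation of $|A_j|+|Z_j|$ is
$$(2j+1)2^{-j}+2j(1-2^{-j})^{4^j}.$$
These numbers are summable, so we can fix outcomes with $\sum_j(|A_j|+|Z_j|)<\infty$.

The set $E=\exp(\bigcup_jA_j)$ satisfies (ii) in Theorem 3.1, and we take the problem given by (iii). By the Borel–Cantelli lemma, almost every $\tau$ lies in only finitely many $Z_j$. For such $\tau$ we have $e^\tau\delta_k\in E$ for infinitely many $k$. □

## 4. Examples

We first examine the constants in Theorem 2.1. We use positive multiples of skew-symmetric affine maps, a class studied in [2].

Let $U\subset\mathbb R^k$ be compact and convex. Let $d$ be an affine function and $g$ a polynomial, both positive on $U$. On $U\times\mathbb R$ put
$$F(u,y)=g(u)\big(-y\nabla d,\ d(u)\big).$$
For $P=(u,t\,d(u))$ and $\tilde P=(\tilde u,\tilde t\,d(\tilde u))$ one computes
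$$\langle F(P),\tilde P-P\rangle=g(u)\,d(u)\,d(\tilde u)\,(\tilde t-t).\tag{4.1}$$
So $F$ is pseudomonotone, and on a compact convex set $K\subset U\times\mathbb R$ the solutions of $\mathrm{VI}(K,F)$ are the minimizers of $y/d(u)$.

Take a finite or infinite sequence $u_1,u_2,\dots$ in $U$, and write $d_j=d(u_j)$, $g_j=g(u_j)$ and $v_j=u_{j+1}-u_j$. For each index $j$ that has a successor, assume that
$$\frac{\langle u_j,u_i-u_j\rangle}{d_i}\ \ge\ \gamma_j:=\frac{\langle u_j,v_j\rangle}{d_{j+1}}>0\qquad\text{for all } i>j,\tag{4.2}$$
and put
$$\rho_j=\frac{g_{j+1}\langle u_j,v_j\rangle}{g_j\langle u_{j+1},v_j\rangle}.$$

**Lemma 4.1.** *Let $\eta>0$ and $0<\theta_j<\rho_j$. There are points $P_j=(u_j,t_jd_j)$, with $t_j$ strictly decreasing and $0<t_jd_j\le\eta/j$, such that the following holds for*
$$K=\overline{\operatorname{conv}}\{P_j\}+[0,\eta]\,\mathbf e .$$
*The exceptional set of $\mathrm{VI}(K,F)$ contains pairwise disjoint intervals $[\varepsilon_j,\theta_j\varepsilon_j]\subset(0,1/j)$, one for each $j$ with $\theta_j>1$.*

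*Proof.* Put $A_j=g_jd_j/\gamma_j$ and $B_j=\rho_jA_j=g_{j+1}d_jd_{j+1}/\langle u_{j+1},v_j\rangle$. Choose $\alpha_j>A_j$ such that $\beta_j:=\theta_j\alpha_j<B_j$, and let $d_*=\min_Ud$. Choose the numbers $t_j>0$ successively, each so small that

1. $t_j\le t_{j-1}/2$, $\ t_jd_j\le\min\{t_{j-1}d_{j-1},\eta/j\}$, and $(\alpha_j+\beta_j)t_j<\min\{\alpha_{j-1}t_{j-1},\beta_{j-1}t_{j-1},1/j\}$;
2. $\alpha_j(\gamma_j-t_j^2d_j^2/d_*)\ge g_jd_j$;
3. $B_{j-1}(t_{j-1}-t_j)\ge\beta_{j-1}t_{j-1}$;
4. $\beta_jt_j\,|\langle u_{j+1},u_{j+1}-u_i\rangle|\le g_{j+1}d_{j+1}d_it_i/2$ for all $i<j$.

Here and below, restrictions involving undefined quantities at the first or last index are omitted.

We claim that $P_j\in S(\varepsilon)$ whenever $\alpha_jt_j\le\varepsilon\le\beta_{j-1}t_{j-1}$. Since $\langle F_\varepsilon(P_j),\mathbf e\rangle>0$, by (4.1) it suffices to check that
$$Q_i:=g_jd_jd_i(t_i-t_j)+\varepsilon\langle P_j,P_i-P_j\rangle\ge0\qquad(i\ne j).$$
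For $i>j$, inequality (4.2) and condition 2 give
$$Q_i\ge d_i\big[-g_jd_jt_j+\varepsilon(\gamma_j-t_j^2d_j^2/d_*)\big]\ge0 .$$
For $i<j$ we have $t_id_i\ge t_jd_j$, so
$$Q_i\ge g_jd_jd_i(t_i-t_j)-\varepsilon\langle u_j,u_j-u_i\rangle .$$
If $i=j-1$, the right side is nonnegative by condition 3. If $i<j-1$, it is nonnegative by condition 4 at the index $j-1$, together with $t_j\le t_i/2$. This proves the claim.

If $\theta_j>1$, the claim and condition 1 show that both $P_j$ and $P_{j+1}$ belong to $S(\varepsilon)$ for all $\varepsilon\in[\alpha_jt_j,\beta_jt_j]$. By condition 1 these intervals are disjoint, and the $j$th lies in $(0,1/j)$. □

**Example 4.1.** *For each $D>0$ there are admissible problems in $\mathbb R^3$ for which both sides of (2.1) are arbitrarily close to $D$.* So the constant in (2.1) cannot be lowered, however large or small the right side is.

Write $u=(s,z)$ and take $g=2s-1$ and $d=2-s$, so that
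$$F(s,z,y)=(2s-1)\,(y,\ 0,\ 2-s).$$
For small $\eta>0$ put $\eta'=\eta/(1-\eta)$, $M=\lceil D/(2\eta)\rceil$, $z_1=1$ and $z_{i+1}=z_i+\eta'/z_i$. Let $U=[1,1+\eta]\times[1,z_M]$ and
$$u_{2i-1}=(1,z_i),\qquad u_{2i}=(1+\eta,z_i)\qquad(1\le i\le M).$$

We check (4.2), using $d\le1$ on $U$. For odd $j$ we have $\gamma_j=\eta'$, and $\langle u_j,u_i-u_j\rangle\ge\eta'$ for $i>j+1$. For even $j<2M$ we have $\gamma_j=\eta'-\eta(1+\eta)=\eta^3/(1-\eta)>0$, and $\langle u_j,u_i-u_j\rangle\ge\gamma_j$ for $i>j$.

For odd $j$ we have $\rho_j=(1+2\eta)/(1+\eta)$, so we may take $\theta_j=1+\eta-\eta^2$. The set $K$ of Lemma 4.1 has interior points and $F$ does not vanish on it, so the problem is admissible. Since $N\ge3$ almost everywhere on $E$ by Theorem 2.1(b),
$$\int(N-1)\,d\mu\ \ge\ 2M\log(1+\eta-\eta^2)\ \longrightarrow\ D\qquad(\eta\to0).$$

On the other hand, $K\subset U\times[0,2\eta]$. Uniformly on this box, $\|F\|\to1$ and the Jacobian of $F$ tends to the linear map $(a,b,c)\mapsto(c,0,a)$, whose norm is one. Hence $L/m\le1+o(1)$. From $z_{i+1}^2-z_i^2=2\eta+O(\eta^2)$ we get $z_M^2\to1+D$. Since $\bar x=P_{2M}$, it follows that $R^2\to2+D$, while $r^2\to2$. So the right side of (2.1) is at most $D+o(1)$, and both sides tend to $D$.

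**Example 4.2.** *The factor $2$ in Theorem 2.1(c), (d) cannot be lowered, and the inequality in (d) must be strict.*

Take $U=[\frac12,1]$, $g(s)=s^2(2-s)$, $d(s)=3-s$ and $u_j=1-2^{-j}$ for $j\ge1$. Condition (4.2) holds because $(s-u_j)/(3-s)$ increases with $s$. All $\rho_j$ exceed one because $g(s)/s$ increases strictly on $U$. Lemma 4.1 gives a compact set $K\subset\mathbb R^2$, with interior points, for which $E$ accumulates at $0$.

Here $\bar x=(1,0)$ and $F(\bar x)=(0,2)$, and the Jacobian of $F$ at $\bar x$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. So $2L_0\|\bar x\|\le\|F(\bar x)\|$, although the conclusion of (d) fails. Intersecting $K$ with small balls about $\bar x$ gives admissible problems with $E\neq\emptyset$ and $2LR/m\le1+o(1)$.

The last two examples show that, without (A1) or (A2), *every* small parameter can be exceptional. In both we fix $\eta=1/50$, define $u(\tau)$ for $\tau\ge0$, and put $u(\tau)=u(0)$ for $\tau<0$.

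**Example 4.3.** *If $F(\bar x)=0$, then $N(\varepsilon)$ can tend to infinity as $\varepsilon\to0^+$, even for a linear pseudomonotone operator.*

Let
$$u(\tau)=\big(\tfrac32-\eta e^{-\tau},\ \eta e^{-\tau}b(\tau)\big),\qquad b(\tau)=\tfrac14(\sin^2\tau+e^{-\tau}).$$
Since $|b|,|b'|\le\frac12$, we have $\|u'\|\le\sqrt2\,\eta e^{-\tau}$ and $\langle u,u'\rangle\ge\eta e^{-\tau}$ for $\tau>0$. Lemma 3.1 provides a compact set $K\subset\mathbb R^3$. Take $F(x)=(0,0,x_2)$.

The coordinates $x_2$ and $x_3$ are positive on $K$, except at the point $(\frac32,0,0)$. So for $x,x'\in K$ the inequality $\langle F(x),x'-x\rangle\ge0$ implies $x_3'\ge x_3$, and hence $\langle F(x'),x'-x\rangle\ge0$. Thus $F$ is pseudomonotone on $K$, with $\bar x=(\frac32,0,0)$ and $F(\bar x)=0$.

Write $\varepsilon=\frac\eta4e^{-\pi c}$. For $\tau\ge0$ the equation in (3.1) is
$$e^{-2\tau}(\sin^2\tau+e^{-\tau})=e^{-\pi c}.$$
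It has a root in $(j\pi,(j+\frac12)\pi)$ for each integer $j$ with $c/3<j\le(c-1)/2$. Therefore $N(\varepsilon)\to\infty$.

**Example 4.4.** *In Theorem 2.1(a), the Lipschitz condition cannot be replaced by Hölder continuity with all exponents less than one.*

Apply Lemma 3.1 to $u(\tau)=\frac32-\eta e^{-\tau}$. For $x\in K\subset\mathbb R^2$ put $h=(\frac32-x_1)/\eta\in[0,1]$ and
$$F(x)=(1+\psi(h))\,\mathbf e,\qquad \psi(h)=e^{-1/h}\sin e^{1/h},\qquad\psi(0)=0 .$$
Since $1+\psi>0$ and $\Pi\mathbf e\ne0$, the operator is pseudomonotone and (A2) holds.

Let $0\le h<h'\le1$ and $\delta=h'-h$. If $\delta\ge e^{-1/h'}$, then $|\psi(h')-\psi(h)|\le2\delta$. Otherwise $h\ge h'/2$ and $1/h'<|\log\delta|$, and the bound $|\psi'(s)|\le2/s^2$ gives $|\psi(h')-\psi(h)|\le8\delta\log^2\delta$. So $F$ is Hölder continuous with every exponent less than one.

For $\tau\ge0$ the equation in (3.1) is $h(1+\psi(h))=\varepsilon$, where $h=e^{-\tau}$. With $\xi=e^{1/h}$ and $\xi_\varepsilon=e^{1/\varepsilon}$ it becomes
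$$\sin \xi=\varepsilon\,\xi\log(\xi/\xi_\varepsilon).$$
For each fixed $T$, the right side tends to zero uniformly on $|\xi-\xi_\varepsilon|\le T$ as $\varepsilon\to0^+$. For small $\varepsilon$ there is thus a root between any two consecutive extrema of $\sin\xi$ in that interval. Since $T$ is arbitrary, $N(\varepsilon)\to\infty$.

The operator in Example 4.1 is quadratic. This leaves the following problem.

**Open question.** *What is the best constant in (2.1) if $F$ is required to be affine?*

## References

[1] S. Banach, Sur les lignes rectifiables et les surfaces dont l'aire est finie, *Fund. Math.* **7** (1925), 225–236.

[2] M. Bianchi, N. Hadjisavvas and S. Schaible, On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, *J. Convex Anal.* **10** (2003), 149–168.

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

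[4] J. M. M. Brito, F. Lara and J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vols. I, II, Springer, 2003.

[6] Nguyen Thanh Hao, Tikhonov regularization algorithm for pseudomonotone variational inequalities, *Acta Math. Vietnam.* **31** (2006), 283–289.

[7] Y. He, The Tikhonov regularization method for set-valued variational inequalities, *Abstr. Appl. Anal.* (2012), Article ID 172061.

[8] P. G. Hung and L. D. Muu, The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions, *Nonlinear Anal.* **74** (2011), 6121–6129.

[9] S. Karamardian, S. Schaible and J.-P. Crouzeix, Characterizations of generalized monotone maps, *J. Optim. Theory Appl.* **76** (1993), 399–413.

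[10] P. D. Khanh, Partial solution for an open question on pseudomonotone variational inequalities, *Appl. Anal.* **91** (2012), 1691–1698.

[11] P. D. Khanh, On the Tikhonov regularization of affine pseudomonotone mappings, *Optim. Lett.* **8** (2014), 1325–1336.

[12] N. N. Tam, J.-C. Yao and N. D. Yen, Solution methods for pseudomonotone variational inequalities, *J. Optim. Theory Appl.* **138** (2008), 253–273.
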